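# Limits of Metric Measure Embedding for Optimal Transport: Only Universal Hosts Tell All Spaces Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributions on unrelated metric spaces can be compared by embedding them in a common host and solving an optimal transport problem there. We ask whether optimizing over the embeddings can give a substitute for the Gromov-Wasserstein (GW) distance. Call two non-isomorphic metric measure spaces *twins* if they have exactly the same embedded distributions, at every scale and every distortion. We prove that a host has no twins if and only if it contains every finite metric space almost isometrically. Hence no distance between metric measure spaces can be built from their sets of embedded distributions in Euclidean, hyperbolic, spherical or $L_p$ hosts ($p<\infty$), in any dimension. Two quantitative results follow: *(i)* Euclidean twins exist on ten points, and arbitrarily large ones stay a fixed fraction of their diameter apart in GW distance; *(ii)* at distortion $\tau$, the best coefficient of the additive term in the cost relation between GW and embedded transport is exactly $(\tau-1)/\sqrt{\tau^2+1}$.

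## 1 Introduction

Matching shapes, graphs or vocabularies means comparing distributions that have no common ground space. The Gromov-Wasserstein (GW) distance (Sturm, 2006; Mémoli, 2011) is designed for this task, but it requires solving a non-convex quadratic program. A common alternative is to map both data sets into one space and apply optimal transport (OT) there (Grave et al., 2019).

Alaya et al. (2020) proposed a theory for this alternative. They consider all Euclidean embeddings of low distortion, which exist by the theorem of Bourgain (1985). Following Paty and Cuturi (2019), they optimize the transport cost over these embeddings. This defines the embedding robust and sub-embedding robust Wasserstein discrepancies, ERW and SERW. They relate SERW to GW up to additive terms, and test numerically whether it ranks spaces as GW does. One may hope to remove the additive error by optimizing in another way, by allowing more dimensions or more distortion, or by changing the host. We show that none of this helps, as long as the comparison uses only the sets of embedded distributions and the host is not universal.

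The closest earlier work concerns the measurements of Gromov (1999), which are the sets of pushforwards under 1-Lipschitz maps into $\ell_\infty^d$. Taken over all $d$, they determine the space (Shioya, 2016), and Nakajima (2017) studies the case $d=1$. Caković et al. (2026) obtain a metric from the sets of isometric pushforwards in the Urysohn space. These identification results use universal hosts. Hosts that are not universal have unbounded worst-case distortion (Matoušek, 1992; Mendel and Naor, 2008; see Mendel, 2007). That result limits each single embedding, and leaves open whether all embeddings together identify the space. Counterexamples to identification are known for coarser invariants, such as distance distributions (Mémoli and Needham, 2018). We know of no earlier one for bi-Lipschitz images.

Our contributions are the following.

- We prove that the sets of embedded distributions determine all finite metric measure spaces exactly when the host is universal. The host may be any class of metric spaces.
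- We construct Euclidean twins on ten points, and arbitrarily large Euclidean twins that stay far apart in GW distance. We also show that a normed host needs dimension $\Omega(n^{1/3})$ to avoid twins on $n$ points. For $\ell_\infty^d$ the threshold is $\Theta(n)$.
- We sharpen the bound on GW by the embedded transport cost given by Alaya et al. (2020). We prove that our additive coefficient is optimal for every distortion.

Section 2 fixes definitions. Section 3 states the results, and Section 4 works through the ten-point example. The remaining proofs are in Appendix A.

## 2 Preliminaries

A metric measure space (mm-space) $X=(X,d_X,\mu)$ is here a finite metric space with a probability measure of full support. Two mm-spaces are *isomorphic* if there is a measure-preserving isometry from one onto the other. We write $Y=(Y,d_Y,\nu)$ for a second mm-space, $\Pi(\mu,\nu)$ for the set of couplings, and $\phi_\#\mu$ for a pushforward.

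**Wasserstein distance.** For finitely supported probability measures $\alpha,\beta$ on $\mathbb R^d$, let $\mathcal W_2^2(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int\|u-v\|^2\,d\pi$.

**Gromov-Wasserstein distance.** We use the normalization of Alaya et al. (2020):
$$\mathcal{GW}_2^2(X,Y)=\frac12\min_{\pi\in\Pi(\mu,\nu)}\iint|d_X(x,x')-d_Y(y,y')|^2\,d\pi(x,y)\,d\pi(x',y').$$
Then $\mathcal{GW}_2$ is a distance on isomorphism classes (Mémoli, 2011). With $\sigma_X^2=\frac12\iint d_X^2\,d\mu\,d\mu$, one has
$$|\sigma_X-\sigma_Y|\le\mathcal{GW}_2(X,Y)\le\sqrt{\sigma_X^2+\sigma_Y^2}.\tag{1}$$

**Metric embedding.** For a map $\phi:X\to Z$ into a metric space, put $\rho_\phi(x,x')=d_Z(\phi(x),\phi(x'))$. Let $L>0$ and $0\le\kappa\le L$. We call $\phi$ a *$(\kappa,L)$-map* if
$$\kappa\,d_X\le\rho_\phi\le L\,d_X.$$
When $\kappa>0$, it is an embedding of distortion at most $L/\kappa$. A *$\tau$-embedding* is a $(1,\tau)$-map.

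**Definition 1.** A *host* is a nonempty class $\mathcal H$ of nonempty metric spaces. It *omits* a finite metric space $M$ if, for some $c>1$, there is no embedding of $M$ of distortion at most $c$ into any member of $\mathcal H$. It is *universal* if it omits no finite metric space.

The class of all CAT(0) spaces, which includes Euclidean spaces, hyperbolic spaces and trees, omits the 4-cycle. The class of Alexandrov spaces of nonnegative curvature, which includes spheres, omits the star with three leaves. A Banach space is universal exactly when it has no finite cotype (Maurey and Pisier, 1976; Mendel and Naor, 2008).

For points $a_1,\dots,a_r$ and $b_1,\dots,b_s$ of a Hilbert space, we use the classical negative type inequality
$$\frac1{r^2}\sum_{i<i'}\|a_i-a_{i'}\|^2+\frac1{s^2}\sum_{j<j'}\|b_j-b_{j'}\|^2\le\frac1{rs}\sum_{i,j}\|a_i-b_j\|^2.\tag{2}$$
The difference of the two sides is the squared distance between the two centroids.

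**Robust discrepancies.** Alaya et al. (2020) fix base points $0$ in $X$ and $Y$. They let $\phi,\psi$ range over embeddings into $\mathbb R^d$ with $\kappa=1$, bounded distortion and $\phi(0)=\psi(0)=0$. With $r$ orthogonal and $J=\int\|\phi(x)-r\psi(y)\|^2d\pi$, ERW and SERW are
$$\mathcal E_d^2=\tfrac12\inf_r\sup_{\phi,\psi}\inf_\pi J,\qquad \mathcal S_d^2=\tfrac12\inf_\pi\inf_r\sup_{\phi,\psi}J.$$
For fixed $\phi,\psi$ they also use $\widetilde{\mathcal S}_d^2=\frac12\inf_{\pi,r}J$.

**Remark 1.** Although that paper presents SERW as a distance, it does not vanish on the diagonal. Averaging $J$ over $\psi$ and $-\psi$ gives
$$\sup_{\phi,\psi}J\ge\int d_X(x,0)^2d\mu+\int d_Y(y,0)^2d\nu.$$
So the definition has to be modified. Our results concern what a modification can achieve.

## 3 What embedded distributions can determine

We first characterize the hosts in which embedded distributions identify a space. We then quantify the failure in normed hosts, and end with the cost relation.

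### 3.1 A dichotomy for hosts

**Definition 2.** The *image sets* of $X$ in a host $\mathcal H$ are
$$\mathcal I(X;Z,\kappa,L)=\{\phi_\#\mu:\ \phi:X\to Z\text{ is a }(\kappa,L)\text{-map}\},\qquad Z\in\mathcal H.$$
Two non-isomorphic mm-spaces are *twins* for $\mathcal H$ if their image sets agree for all $Z$, $\kappa$ and $L$.

**Theorem 1.** *A host has no twins if and only if it is universal. Every host that is not universal has twins with uniform measures.*

Call a discrepancy $\mathcal D(X,Y)$ *image-based* if it depends on $X$ and $Y$ only through their image sets. Examples are the largest and the smallest Wasserstein distance between embedded distributions, and the Hausdorff distance between image sets. One may also penalize the distortion or tune the dimension. ERW is of this kind, apart from the base point, which Remark 2 handles.

Following Alaya et al. (2020), we say that $\mathcal D$ *preserves proximity* if
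$$\mathcal{GW}_2(X,Y)\le\mathcal{GW}_2(X,Y')\ \Longrightarrow\ \mathcal D(X,Y)\le\mathcal D(X,Y').$$

**Corollary 1.** *Suppose that the host is not universal. Then no image-based discrepancy is a distance on isomorphism classes of mm-spaces. The only image-based pseudo-distance that preserves proximity is identically zero.*

All our twins come from one criterion.

**Lemma 1.** *Let $d_X\le d_Y$ be distinct metrics on a finite set $S$ with the uniform measure. Suppose that for all $Z\in\mathcal H$, $\phi:S\to Z$ and $\kappa,L>0$:*

- **(Up)** *if $\rho_\phi\ge\kappa d_X$, then $\rho_\phi\ge\kappa d'$ for some metric $d'\ge d_X$ isometric to $d_Y$;*
- **(Down)** *if $\rho_\phi\le Ld_Y$, then $\rho_\phi\le Ld'$ for some metric $d'\le d_Y$ isometric to $d_X$.*

*Then $X=(S,d_X)$ and $Y=(S,d_Y)$ are twins for $\mathcal H$.*

An omitted space forces some distance constraint to be slack, but the map decides which one. We therefore need every possible choice to lead to the same isometry type. The next construction arranges pairs of points in a matrix. The columns are copies of one omitted space and give (Up). The rows serve as coordinates for a second omitted space and give (Down).

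**Proposition 1.** *Suppose that $\mathcal H$ omits both*

- *a finite connected edge-transitive simple graph $G=(V,E)$ with its path metric, and*
- *a finite set $T_0\subset\mathbb Z^m$ with the $\ell_\infty$ metric.*

*Put $q=(m-1)|E|+1$. Let $T\subset\mathbb Z^q$ be the closure of $T_0\times\{0\}^{q-m}$ under coordinate permutations and $t\mapsto-t$. Then $\mathcal H$ has twins with uniform measures on $q|V|+|E||T|$ points.*

**Remark 2.** Take uniform twins on $n$ points, and add to each a point $0$ at a common distance $D$ from all others, with $D$ larger than both diameters. The constraints involving $0$ depend only on its image and on the set of the other image points. So the enlarged spaces are twins, and corresponding maps can be chosen to agree at $0$. Thus twins exist at every larger size, and requiring $\phi(0)=0$ does not remove them.

### 3.2 Twins in normed hosts

Theorem 1 leaves open whether twins become close in GW distance as the sample size grows. They need not, even for uniform measures and bounded distance ratios.

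**Theorem 2.** *For every positive multiple $n$ of $64$, the class of all Hilbert spaces has twins $X,Y$ on $n$ points, with uniform measures and nonzero distances in $[1,6]$, such that $\mathcal{GW}_2(X,Y)>1/100$.*

Let $\mathcal D$ be image-based for Euclidean hosts and vanish on the diagonal. By Theorem 2, any bound
$$\mathcal{GW}_2(X,Y)\le\omega(\mathcal D(X,Y))+\varepsilon\max(\operatorname{diam}X,\operatorname{diam}Y),\qquad\omega(0)=0,$$
requires $\varepsilon>1/600$. This holds even if $\omega$ depends on $n$ and $\mathcal D$ uses all dimensions and distortions at once. The separation has the largest possible order, since GW never exceeds the larger diameter.

Alaya et al. (2020) work in dimension $O(\log^2n)$. No choice of norm removes twins in that range.

**Proposition 2.** *Let $d\ge1$.*

1. *The class of all real normed spaces of dimension at most $d$ has twins on $n$ points for every $n\ge12(d+1)^3$.*
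2. *The space $\ell_\infty^d$ has twins on $n$ points for every $n\ge6d+2$, and none for $n\le d+1$.*

In particular, Gromov's $d$-measurement $\mathcal I(X;\ell_\infty^d,0,1)$ can determine all $n$-point spaces only if $d>(n-2)/6$.

### 3.3 The optimal cost relation

For embeddings of distortion $\tau$, Alaya et al. (2020) bound $\frac12\mathcal{GW}_2^2$ by the embedded cost plus a term proportional to $\tau^2-1$. After taking square roots, this error has order $\sqrt{\tau-1}$ near $\tau=1$. The right order is $\tau-1$, and the exact coefficient is
$$\theta_\tau=\frac{\tau-1}{\sqrt{\tau^2+1}}.$$

**Theorem 3.** *Let $\tau>1$.*

1. *For all mm-spaces $X,Y$ and all $\tau$-embeddings $\phi,\psi$ into $\mathbb R^d$,*
$$\mathcal{GW}_2(X,Y)\le\mathcal W_2(\phi_\#\mu,\psi_\#\nu)+\theta_\tau\sqrt{\sigma_X^2+\sigma_Y^2}.\tag{3}$$
2. *Let $\theta<\theta_\tau$ and $k=\lceil\tau^2\rceil$. There are two metrics $d_X,d_Y$ on one probability space of $2^k+2$ points that have exactly the same $\tau$-embeddings into every $\mathbb R^d$, and satisfy*
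$$\mathcal{GW}_2(X,Y)>\theta\sqrt{\sigma_X^2+\sigma_Y^2}.$$
*Such embeddings exist for all $d\ge k$.*

Minimizing over orthogonal maps replaces $\mathcal W_2$ in (3) by $\sqrt2\,\widetilde{\mathcal S}_d$.

In part 2 the maps themselves coincide, and not only their pushforwards. Consider any discrepancy that is computed from the measures and the sets of $\tau$-embeddings, and that vanishes on the diagonal. It vanishes on this pair, so it cannot improve $\theta_\tau$. This covers min-max definitions which, like SERW, choose the coupling first. The example has $\tau\le\sqrt{\log_2n}$ and $k\le\log_2n$, so it lies in the range considered by Alaya et al. (2020). As $\tau\to\infty$ we have $\theta_\tau\to1$, and the best guarantee tends to the trivial bound (1).

**Remark 3.** Theorems 1 and 2 treat all distortions at once, for image-based discrepancies. Theorem 3 treats a wider class of discrepancies, at one prescribed distortion. None of them restricts a method that uses $d_X$ in some further way, for instance to select one special embedding.

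## 4 A toy example

We illustrate Lemma 1 with Euclidean twins on ten points. Take two blocks $P_1\cup Q_1$ and $P_2\cup Q_2$, with $|P_j|=2$ and $|Q_j|=3$. Distances between distinct points are as follows.

| Pair | Distance |
|---|---|
| in different blocks | $1$ |
| inside $P_j$ or inside $Q_j$ | $2$ |
| between $P_j$ and $Q_j$, unmarked | $\sqrt2$ |
| between $P_j$ and $Q_j$, marked | $3/2$ |

All values lie in $[1,2]$, so every marking gives a metric. Let $X$ have one marked pair, in block 1. Let $Y$ have that marked pair and another in block 2. Any marking of a single pair is isometric to $X$, and any marking of one pair per block is isometric to $Y$.

Suppose that $\rho_\phi\ge\kappa d_X$. By (2), the mean of $\rho_\phi^2$ on $P_2\times Q_2$ is at least $(1+\frac43)\kappa^2>\frac94\kappa^2$. Some pair there has $\rho_\phi>\frac32\kappa$, and marking it proves (Up).

Suppose that $\rho_\phi\le Ld_Y$. Apply (2) with the two marked pairs as the two families. Their values of $\rho_\phi^2$ sum to at most $4L^2$. One of them has $\rho_\phi\le\sqrt2L$, and unmarking it proves (Down).

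So a cloud of ten points, in any dimension, is a $\tau$-embedded copy of $X$ exactly when it is one of $Y$.

## 5 Conclusion

The embedded distributions of a finite mm-space identify it in general only if the host already contains all finite metrics almost isometrically. In Euclidean hosts the ambiguity can be a fixed fraction of the diameter. At a prescribed distortion, its exact worst-case size is given by $\theta_\tau$. We leave two questions open. Can Euclidean twins be arbitrarily far apart in bi-Lipschitz distance? Does every $d$-dimensional normed space have twins on $O(d)$ points?

## A Proofs

We write $\rho$ for $\rho_\phi$ when the map is clear.

### A.1 Proof of Lemma 1

The sum of all distances is larger in $Y$ than in $X$, so the spaces are not isometric.

Let $\phi$ be a $(\kappa,L)$-map of $X$. Take $d'$ from (Up), or $d'=d_Y$ if $\kappa=0$. Then
$$\kappa d'\le\rho\le Ld_X\le Ld'.$$
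Let $g:(S,d_Y)\to(S,d')$ be an isometry. Then $\phi\circ g$ is a $(\kappa,L)$-map of $Y$. It has the same pushforward as $\phi$, because $g$ preserves the uniform measure.

Conversely, let $\phi$ be a $(\kappa,L)$-map of $Y$ and take $d'$ from (Down). Then $\kappa d'\le\kappa d_Y\le\rho\le Ld'$, and we conclude in the same way. ∎

### A.2 Proof of Proposition 1

Fix $c>1$ such that neither $G$ nor $T_0$ embeds in a member of $\mathcal H$ with distortion at most $c$. Put $h=\max_{t\in T}\|t\|_\infty$. Choose $0<\eta<1$ and $R\ge2h$ with
$$\frac{1+\eta}{1-\eta}\le c,\qquad\frac{R+\eta}{R-h}\le c.\tag{4}$$

**Step 1. A base metric.** Name the endpoints of each edge $e^-$ and $e^+$. Write $[q]=\{1,\dots,q\}$ and let
$$S=(V\times[q])\sqcup(E\times T).$$
We call the points of $V\times[q]$ *main points*. For all $e\in E$, $j\in[q]$ and distinct $t,t'\in T$, introduce the following links:

- $(e,t)$ to $(e,t')$, of length $\|t-t'\|_\infty$;
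- $(e^-,j)$ to $(e,t)$, of length $R+t_j$;
- $(e^+,j)$ to $(e,t)$, of length $R-t_j$.

This weighted graph is connected and its lengths are positive. Let $d_0$ be its path metric.

Between two consecutive main points, a path uses two links of length at least $R-h$, and the $V$-coordinate moves by at most one edge. Hence
$$d_0((u,j),(v,j))\ge2(R-h)\,d_G(u,v).\tag{5}$$

Let $P(e,j)$ be the pair $\{(e^-,j),(e^+,j)\}$. We claim that its $d_0$-length is $2R$. The path through any $(e,t)$ has this length. A path with an intermediate main point has length at least $4(R-h)\ge2R$. Any other path stays in $\{e\}\times T$. If it enters at $t$ and leaves at $t'$, its length is at least
$$R+t_j+\|t-t'\|_\infty+R-t'_j\ge2R.$$

**Step 2. Symmetries.** A permutation of $[q]$, acting on the index $j$ and on the coordinates of $t$, preserves the links and their lengths. An automorphism $g$ of $G$ does so too, through
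$$(v,j)\mapsto(gv,j),\qquad(e,t)\mapsto(ge,\pm t),$$
where the sign is $+$ exactly when $g(e^+)=(ge)^+$. Both kinds of maps are isometries of $d_0$.

**Step 3. The two spaces.** A *marking* is a partial function $w:[q]\to E$. Define $d_w=d_0+2\eta$ on the pairs $P(w(j),j)$, and $d_w=d_0+\eta$ on all other pairs of distinct points. The added term has off-diagonal values in $\{\eta,2\eta\}$, so it is a metric. Hence $d_w$ is a metric.

A marking has *type X* if every edge has $m-1$ preimages. Exactly one index is then unused. It has *type Y* if one edge has $m$ preimages and all others have $m-1$.

By permutations of $[q]$, all markings of type X give isometric spaces. By edge-transitivity and permutations of $[q]$, so do all markings of type Y. Let $d_X$ come from a marking of type X, and let $d_Y$ come from an extension of it to the unused index. Then $d_X\le d_Y$ and $d_X\ne d_Y$.

**Step 4. Property (Up).** Let $\rho\ge\kappa d_X$, and let $j$ be the unused index. Suppose that $\rho<\kappa(2R+2\eta)$ on $P(e,j)$ for every $e\in E$. By (5) and the triangle inequality along paths of $G$,
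$$2\kappa(R-h)\,d_G(u,v)\le\rho((u,j),(v,j))\le2\kappa(R+\eta)\,d_G(u,v).$$
By (4), this embeds $G$ with distortion at most $c$, a contradiction.

So $\rho\ge\kappa(2R+2\eta)$ on some $P(e,j)$. Setting $w(j)=e$ gives a marking of type Y, whose metric is the required $d'$.

**Step 5. Property (Down).** Let $\rho\le Ld_Y$. Let $e$ be the edge whose set of preimages $I$ has $m$ elements. Suppose that $\rho>L(2R+\eta)$ on $P(e,j)$ for every $j\in I$.

The set $T$ contains an isometric copy $T_I$ of $T_0$ supported on the coordinates in $I$. Take distinct $t,t'\in T_I$ and put $r=\|t-t'\|_\infty\ge1$. After exchanging $t$ and $t'$ if needed, $t'_j-t_j=r$ for some $j\in I$. The triangle inequality along $(e^-,j),(e,t),(e,t'),(e^+,j)$ gives
$$L(2R+\eta)<L(R+t_j+\eta)+\rho((e,t),(e,t'))+L(R-t'_j+\eta).$$
Thus $\rho((e,t),(e,t'))>L(r-\eta)$. The direct link gives the upper bound $L(r+\eta)$. Since $r\ge1$,
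$$L(1-\eta)\,r\le\rho((e,t),(e,t'))\le L(1+\eta)\,r.$$
By (4), this embeds $T_0$ with distortion at most $c$, a contradiction.

So $\rho\le L(2R+\eta)$ on $P(e,j)$ for some $j\in I$. Removing $j$ from the domain of the marking gives a marking of type X, whose metric is the required $d'$. Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 1

**Universal hosts.** Let $X$ and $Y$ have the same image sets, and let $\varepsilon>0$. There is a $(\kappa,(1+\varepsilon)\kappa)$-map $\phi$ of $X$ into a member of $\mathcal H$, with $\kappa>0$. Hence there is a map $\psi$ of $Y$ with the same bounds and the same pushforward.

Both maps are injective and both measures have full support. So $\psi^{-1}\circ\phi$ is a measure-preserving bijection, and it changes distances by a factor between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. There are finitely many bijections, so one of them works for arbitrarily small $\varepsilon$. It is an isomorphism.

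**Other hosts.** Let $\mathcal H$ omit $M=\{x_1,\dots,x_m\}$, with constant $c>1$. The Fréchet map $x\mapsto(d_M(x,x_i))_{i\le m}$ is an isometry into $\ell_\infty^m$. Scale it by a large factor and round the coordinates. This gives a set $T_0\subset\mathbb Z^m$ that is an image of $M$ with distortion at most $\sqrt c$. So $T_0$ is omitted, with constant $\sqrt c$.

For $G$ we use the discrete torus from the theory of metric cotype (Mendel and Naor, 2008). Put $N=4\operatorname{diam}T_0$. Let $G$ be the Cayley graph of the subgroup of $\mathbb Z_N^m$ generated by $\{-1,1\}^m$, with these generators. It is connected, and translations and coordinate sign changes act transitively on its edges.

Let $t,t'\in T_0$ and $r=\|t-t'\|_\infty$. Each coordinate of $2t-2t'$ is a sum of exactly $2r$ signs, so $d_G(2t,2t')\le2r$. One coordinate has cyclic distance $2r$, so equality holds. Thus $G$ contains a scaled copy of $T_0$ and is omitted. Proposition 1 now gives twins. ∎

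### A.4 Proof of Corollary 1

Let $X,Y$ be twins. Then $\mathcal D(X,Y)=\mathcal D(X,X)$, which proves the first claim.

For the second, put $r=\mathcal{GW}_2(X,Y)>0$ and $\mathcal C=\{W:\mathcal D(X,W)=0\}$. This class contains $X$ and $Y$. Let $W\in\mathcal C$. One of $X,Y$ is at GW distance at least $r/2$ from $W$, and at $\mathcal D$-distance zero from it. By proximity preservation, every space within GW distance $r/2$ of $W$ belongs to $\mathcal C$.

By shrinking its metric, any mm-space can be joined to the one-point space in finitely many steps of GW length at most $r/2$. So $\mathcal C$ contains all mm-spaces. ∎

### A.5 Proof of Theorem 2

**Step 1. The two spaces.** Put $N=n/4$, a multiple of $16$. Let $S$ be the disjoint union of four sets $A_1,A_2,B_1,B_2$ of size $N$. Give distinct points the distance

- $1$ inside $A_1\cup A_2$;
- $6$ inside $B_1$ and inside $B_2$;
- $3$ between $B_1$ and $B_2$, and between $A_i$ and $B_j$ for $i\ne j$;
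- $15/4$ between $A_j$ and $B_j$.

A *patch* in block $j$ is a set $A'\times B'\subset A_j\times B_j$ with $|A'|=N/2$ and $|B'|=N/16$, on which the distance is raised to $4$. Let $X$ have one patch, in block 1. Let $Y$ have that patch and one in block 2. Every choice of a single patch is isometric to $X$, and every choice of one patch per block is isometric to $Y$.

These are metrics. A triangle with at most one vertex in $A_1\cup A_2$ has all sides in $[3,6]$. A triangle with exactly two such vertices has one side $1$ and two sides in $[3,4]$. A triangle with three is equilateral.

**Step 2. Property (Up).** Let $\rho\ge\kappa d_X$. Call $b\in B_2$ a *partner* of $a\in A_2$ if $\rho(a,b)<4\kappa$. By (2) with $r=1$ and $s=9$, the mean of $\rho(a,b)^2$ over any nine points of $B_2$ is at least
$$\frac1{81}\binom92\,36\kappa^2=16\kappa^2.$$
So each $a$ has at most eight partners.

Split $B_2$ into sixteen equal parts. Each $a$ has partners in at most half of the parts. Hence some part $B'$ contains no partner of at least $N/2$ points of $A_2$. Choose $A'$ among those points. Then $\rho\ge4\kappa$ on $A'\times B'$, and adding this patch proves (Up).

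**Step 3. Property (Down).** Let $\rho\le Ld_Y$. Take a pair $(a_j,b_j)$ from the patch of each block $j$. By (2) with $r=s=2$,
$$\rho(a_1,b_1)^2+\rho(a_2,b_2)^2\le(1+9+9+9)L^2<2\left(\tfrac{15}4L\right)^2.$$
So the two patches cannot both contain a pair with $\rho>\frac{15}4L$. Removing a patch that contains no such pair proves (Down).

**Step 4. The GW distance.** The ordered pairs at distance $4$ have mass $2(N/2)(N/16)/(4N)^2=1/256$ in $X$, and $2/256$ in $Y$. For any coupling $\pi$, the event $\{d_Y=4,\ d_X\ne4\}$ therefore has $\pi\otimes\pi$-measure at least $1/256$. On this event $|d_X-d_Y|\ge1/4$. Hence
$$\mathcal{GW}_2^2(X,Y)\ge\frac12\cdot\frac1{256}\cdot\frac1{16}=2^{-13}>10^{-4}.\qquad∎$$

### A.6 Proof of Proposition 2

**Part 1.** Put $m=d+1$. Let $G$ be the cycle on $\mathbb Z_{2m}$, and let $T_0=\{\pm e_1,\dots,\pm e_m\}$, where the $e_i$ are the standard basis vectors. We show that both are omitted.

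Let $M$ be either space. For $1\le i\le m$, put $(a_i,b_i)=(i,i+m)$ in $G$ and $(a_i,b_i)=(-e_i,e_i)$ in $T_0$. Every $x\in M$ satisfies
$$d_M(a_i,x)+d_M(x,b_i)=d_M(a_i,b_i).$$
The functions $g_i=d_M(a_i,\cdot)$ are linearly independent modulo constants. In $G$, this is because the second difference of $g_i$ is nonzero exactly at $i$ and $i+m$. In $T_0$, it is because $g_i(e_j)-g_i(-e_j)=2\delta_{ij}$.

Suppose that $M$ is not omitted. After rescaling, for every $\varepsilon\in(0,1)$ there is a $(1-\varepsilon,1)$-map $\phi$ of $M$ into a normed space of dimension at most $d$. Let $f_i$ be a functional of norm one that norms $\phi(b_i)-\phi(a_i)$. Then
$$(1-\varepsilon)d_M(a_i,b_i)-d_M(x,b_i)\le f_i(\phi(x)-\phi(a_i))\le g_i(x),$$
and the left side equals $g_i(x)-\varepsilon\,d_M(a_i,b_i)$.

Fix $x_0\in M$. The matrices $\big(f_i(\phi(x)-\phi(x_0))\big)_{i,x}$ have rank at most $d$. As $\varepsilon\to0$ they converge to $\big(g_i(x)-g_i(x_0)\big)_{i,x}$, which has rank $d+1$. This is impossible.

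Proposition 1 applies with $|V|=|E|=2m$, $q\le2m^2$ and $|T|=2q$. It gives twins on $6mq\le12m^3$ points, and Remark 2 gives all larger sizes.

**Part 2.** We start from the cocktail party graph, the standard example of large boxicity (Roberts, 1969). Take $3d+1$ disjoint couples of points, with distance $2$ inside a couple and $1$ otherwise. A *bridge* is a pair of points from different couples whose distance is raised to $3/2$. Each couple may meet at most one bridge.

All distances lie in $[1,2]$, and the isometry type depends only on the number of bridges. Let $X$ have $d$ bridges, and let $Y$ have these and one more.

Consider a map into $\ell_\infty^d$. Among any $d+1$ disjoint pairs, two attain their image distance in the same coordinate $f$. Name their points so that $\rho(x,y)=f(y)-f(x)$ and $\rho(x',y')=f(y')-f(x')$. Then
$$\rho(x,y)+\rho(x',y')\le\rho(x,y')+\rho(x',y).\tag{6}$$

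For (Up), apply (6) to the $d+1$ couples of $X$ that meet no bridge. One pair on the right has $\rho\ge2\kappa$ and can be made a bridge. For (Down), apply (6) to the $d+1$ bridges of $Y$. The right side is at most $2L$, so one bridge has $\rho\le L$ and can be removed. Lemma 1 and Remark 2 give twins for all $n\ge6d+2$.

Finally, a space $\{x_1,\dots,x_n\}$ with $n\le d+1$ embeds isometrically in $\ell_\infty^d$ through its distances to $x_1,\dots,x_{n-1}$. Its image set for $\kappa=L=1$ is nonempty, and any element of that set determines the space. ∎

### A.7 Proof of Theorem 3

**Part 1.** Let $s,t\ge0$, $u\in[s,\tau s]$ and $v\in[t,\tau t]$. We claim that
$$|s-t|\le|u-v|+\theta_\tau\sqrt{s^2+t^2}.\tag{7}$$
By symmetry assume $s\ge t$, and put $s'=\min(s,\tau t)$. Then $s-s'=(s-\tau t)_+\le|u-v|$. The function $z\mapsto(z-1)/\sqrt{z^2+1}$ increases on $[1,\infty)$, and $t\le s'\le\tau t$. Hence $s'-t\le\theta_\tau\sqrt{s'^2+t^2}$. Adding the two bounds and using $s'\le s$ gives (7).

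Let $\pi\in\Pi(\mu,\nu)$ and put $\Delta(x,y)=\phi(x)-\psi(y)$. By the triangle inequality,
$$\iint|\rho_\phi(x,x')-\rho_\psi(y,y')|^2\,d\pi\,d\pi\le\iint\|\Delta(x,y)-\Delta(x',y')\|^2\,d\pi\,d\pi\le2\int\|\Delta\|^2d\pi.$$
Apply (7) with $(s,t,u,v)=(d_X,d_Y,\rho_\phi,\rho_\psi)$. Take norms in $L^2(\pi\otimes\pi)$ and divide by $\sqrt2$. This yields
$$\mathcal{GW}_2(X,Y)\le\Big(\int\|\Delta\|^2d\pi\Big)^{1/2}+\theta_\tau\sqrt{\sigma_X^2+\sigma_Y^2}.$$
Since $\phi$ and $\psi$ are injective, every coupling of the pushforwards comes from some $\pi$. Minimizing over $\pi$ gives (3).

**Part 2.** Since $1<\tau\le\sqrt k$, there is $p\in[1,2)$ with $k^{1/p-1/2}=\tau$. Put $s=1/(8\tau)$ and
$$x=(\tfrac12-s)e_1,\qquad y=(\tfrac12+s)e_1,\qquad S=\{0,1\}^k\cup\{x,y\}.$$
Let $d_X$ be the $\ell_p$ distance on $S$. Let $d_Y=d_X$ except for $d_Y(x,y)=2s\tau=1/4$. Every vertex of the cube is at distance at least $3/8$ from $x$ and from $y$, so $d_Y$ is a metric. Since $\|z\|_2\le\|z\|_p\le\tau\|z\|_2$ on $\mathbb R^k$, the map $z\mapsto\tau z$ is a $\tau$-embedding of $X$.

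Now let $\phi$ be a $\tau$-embedding of either $X$ or $Y$. The inequality of Enflo (1969) states that, for any map of $\{0,1\}^k$ into a Hilbert space, the sum of the squared lengths of the $2^{k-1}$ main diagonals is at most that of the $k2^{k-1}$ edges. Here each diagonal has $\rho^2\ge k^{2/p}=k\tau^2$, and each edge has $\rho^2\le\tau^2$. So every edge has $\rho=\tau$, and in particular $\rho(0,e_1)=\tau$.

We also have $\rho(0,x)\le\tau(\frac12-s)$ and $\rho(x,e_1)\le\tau(\frac12+s)$. These force $\phi(x)$ to lie at the fraction $\frac12-s$ of the segment from $\phi(0)$ to $\phi(e_1)$. Likewise $\phi(y)$ lies at the fraction $\frac12+s$. Therefore
$$\rho(x,y)=2s\tau=\tau\,d_X(x,y)=d_Y(x,y).$$
This value is admissible for both metrics, and all other constraints are common to them. So $X$ and $Y$ have the same $\tau$-embeddings.

Give mass $(1-\delta)/2$ to each of $x$ and $y$, and spread mass $\delta$ evenly over the cube. As $\delta\to0$, we have $\sigma_X\to s$ and $\sigma_Y\to\tau s$. By (1),
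$$\frac{\mathcal{GW}_2(X,Y)}{\sqrt{\sigma_X^2+\sigma_Y^2}}\ge\frac{\sigma_Y-\sigma_X}{\sqrt{\sigma_X^2+\sigma_Y^2}}\longrightarrow\theta_\tau.$$
Any small enough $\delta>0$ gives the claim. ∎
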